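# A Sharp Limit on Low-Noise Optimality Certification for the Relative Pose Problem: Recall One Half with Twelve Variables, One with Thirteen

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast optimality certificates for the Relative Pose problem (RPp) are derived from the Lagrangian dual of a quadratic formulation with twelve variables: the essential matrix and three auxiliary unknowns. We determine how far they can be improved by changing the formulation. We consider fixed formulations with homogeneous quadratic forms as constraints, nondegenerate scenes and vanishing Gaussian noise. The recall is the probability that the duality gap is zero.

For almost every pose, every formulation with at most twelve variables has limiting recall at most 1/2. The same holds, with any number of variables, for every formulation that contains the normalization of the essential matrix and has linearly independent constraint gradients. Accepting a relative gap $\delta$ adds only $O(\sqrt\delta)$ to the bound.

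Both bounds are sharp: a family with twelve variables and seven independent constraints approaches recall 1/2 at almost every pose. A formulation with thirteen variables has limiting recall one whenever the epipole avoids one prescribed axis. Thirteen is therefore the least number of variables that certifies almost every pose at low noise.

**Index Terms:** Relative Pose problem; optimality certification; lower bound; redundant constraints; essential variety

## I. Introduction

The Relative Pose problem (RPp) asks for the rotation and the translation direction between two calibrated cameras, given $N$ feature correspondences. A standard estimate minimizes the squared epipolar error over the normalized essential matrices. The problem is non-convex, so the output of an iterative solver needs a separate proof of optimality.

Such proofs usually come from writing the RPp as a Quadratically Constrained Quadratic Program (QCQP) and passing to its dual. Briales *et al.* [4] use 40 variables, and Zhao [3] reduces this to twelve. Garcia-Salguero *et al.* [2] drop one of Zhao's constraints so that the Lagrange multipliers are unique and have a closed form. From the six resulting relaxations, Garcia-Salguero and Gonzalez-Jimenez [1] derive a spectral sufficient condition, which they evaluate by its recall. They close by proposing other minimal representations of the essential matrices as a way to detect more optimal solutions.

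A second line of work enlarges the formulation. Using both epipoles and redundant constraints gives relaxations with fifteen or more variables, which are observed to be tight [5], [6]. Redundant constraints can also be generated automatically [7]. On the theoretical side, Cifuentes *et al.* [8] give sufficient conditions for a relaxation to remain tight under small noise, and they raise the question of choosing the best formulation [8, Remark 5.7]. These works analyze or construct particular formulations. We know of no earlier lower bound on the size or redundancy that a formulation of the RPp needs.

### A. Contributions

We find the limit of the approach proposed in [1]. The table gives the low-noise recall of a fixed formulation, for nondegenerate scenes and almost every pose. Section II defines the terms.

| Formulation | Limiting recall |
|---|---|
| Those of [1]–[3] | $0$ |
| Any with at most 12 variables | at most $1/2$, and this is sharp |
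| Any minimal one, of any size | at most $1/2$, and this is sharp |
| An explicit one with 13 variables | $1$ |

The main result is the bound in Theorem 3.1. It covers every choice of auxiliary variables, including irrational and discontinuous functions of the pose. Theorems 3.2 and 3.3 give the matching constructions.

Several ingredients come from earlier work. The constructions use linear combinations of the constraints in [5], [6]. The determinantal model of the essential variety is from Fløystad *et al.* [9]. Studying certificates along a semialgebraic choice of the auxiliary variables is a technique from the theory of semidefinite lifts [10]. The associativity computation in Section VI is in the style of Miranda's treatment of triple covers [11].

### B. Notation

We write $e=\mathrm{vec}(E)$, and we identify $3\times3$ matrices with vectors in $\mathbb R^9$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $\oplus$ is the direct sum, $[t]_\times$ is the cross-product matrix, and $\mathrm{cof}$ is the cofactor matrix. The second smallest eigenvalue of the data matrix is $\mu_2$, and $\mu_{\max}(\cdot)$ is the largest eigenvalue of a matrix. The letter $M$ denotes constants that may change from line to line.

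## II. Relative Pose problem and Optimality Certification

### A. Relative Pose problem

The normalized essential matrices
$$\mathbb E=\{[t]_\times R:\ t\in\mathcal S^2,\ R\in \mathrm{SO}(3)\}$$
form a connected analytic manifold of dimension five. Given unit bearing vectors $(\boldsymbol f_i,\boldsymbol f_i')$, the RPp is
$$f^\star=\min_{E\in\mathbb E}f(E),\qquad f(E)=\frac1N\sum_{i=1}^N(\boldsymbol f_i'^TE\boldsymbol f_i)^2=e^TQe ,$$
where $0\preceq Q\preceq I$.

Put $q=R^Tt$. We can write $E=U\,\mathrm{diag}(1,1,0)V^T$, where $U,V\in\mathrm{SO}(3)$ have third columns $t$ and $q$. The orthogonal complement $\mathcal N_E$ of $T_E\mathbb E\oplus\mathbb RE$ consists of the matrices
$$U\begin{pmatrix}\mathrm{Re}\,\zeta&\mathrm{Im}\,\zeta&0\\ \mathrm{Im}\,\zeta&-\mathrm{Re}\,\zeta&0\\0&0&\eta\end{pmatrix}V^T,\qquad (\zeta,\eta)\in\mathbb C\times\mathbb R .$$
We use $(\zeta,\eta)$ as coordinates on $\mathcal N_E$. The squared norm is $2|\zeta|^2+\eta^2$. A point $E$ is critical exactly when its *normal residual*
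$$n=Qe-\tfrac12f(E)\,e$$
lies in $\mathcal N_E$.

### B. Optimality Certification

A **formulation** with $9+k$ variables is a finite list of constraints
$$x^TA_ix=c_i,\qquad x=(e,y)\in\mathbb R^9\times\mathbb R^k,$$
that does not depend on the data and under which every $E\in\mathbb E$ has a feasible *lift* $(e,y)$. The feasible set may contain other points, as it does for the relaxations in [1]. Homogenizing and slack variables count among the $k$ auxiliary variables. The dual value is
$$d^\star=\sup\Big\{\sum_ic_i\lambda_i:\ H=(Q\oplus0)-\sum_i\lambda_iA_i\succeq0\Big\}\le f^\star .$$

A formulation is **minimal** if it has two properties:

- the normalization $\|e\|^2=2$ is a linear combination of the constraints;
- almost every $E$ has a lift at which the vectors $A_ix$ are linearly independent.

The second property is the one used in [2] to obtain unique multipliers.

A **scene** is a pose $\bar E$ together with $N\ge8$ noiseless correspondences, none at an epipole, whose data matrix has rank eight. The noisy correspondences are $\Psi(\sigma\xi)$. Here $\xi$ is a standard Gaussian vector in $\mathbb R^{4N}$, and $\Psi:\mathbb R^{4N}\to(\mathcal S^2)^{2N}$ is smooth, sends $0$ to the noiseless data, and has invertible derivative there. This includes the pixel noise used in [1]. The **recall** at relative tolerance $\delta$ is
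$$\mathrm{Rec}(\sigma,\delta)=\Pr\big[d^\star\ge(1-\delta)f^\star\big].$$
It bounds the success probability of every test that certifies this accuracy by dual feasibility.

*Remark 1:* The recall reported in [1] refers to a different test, $H\succeq-\epsilon_0I$ with a fixed $\epsilon_0$. Since $\|x\|^2=3$ there, that test proves $f^\star\ge f(E)-3\epsilon_0$. Once $f(E)\le\epsilon_0$, this already follows from $f^\star\ge0$. We therefore use a relative tolerance, and our bounds do not conflict with those experiments.

**Lemma 2.1:** Fix a scene. For small $\sigma\xi$, the minimizer is unique up to sign and tends to $\bar E$. It satisfies
$$f^\star\le M\sigma^2\|\xi\|^2,\qquad n=\sigma\mathcal L\xi+O(\sigma^2\|\xi\|^2),$$
where the linear map $\mathcal L:\mathbb R^{4N}\to\mathcal N_{\bar E}$ is onto.

*Proof:* Write $Q=Z^TZ$, with one row of $Z$ per correspondence, and let $T=T_{\bar E}\mathbb E$. The noiseless matrix $\bar Z$ has kernel $\mathbb R\bar e$. So $\pm\bar E$ are the only noiseless minimizers, and they are nondegenerate. By compactness and the implicit function theorem, the minimizer depends smoothly on the noise.

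Linearizing gives $Ze=\sigma\Pi W\xi+O(\sigma^2\|\xi\|^2)$. Here $W$ is the derivative of $Z\bar e$ with respect to the noise, and $\Pi$ is the orthogonal projection onto $(\bar ZT)^\perp$. The map $W$ is onto, because the $i$-th epipolar error has nonzero gradient $\bar E\boldsymbol f_i$ with respect to $\boldsymbol f_i'$. Hence $\mathcal L=\bar Z^T\Pi W$ has range $\bar e^\perp\cap T^\perp=\mathcal N_{\bar E}$. ∎

## III. A Sharp Bound on the Recall

We first state the results.

**Theorem 3.1 (Recall Bound):** Let a formulation have at most twelve variables, or let it be minimal. There is a set of poses of measure zero, depending only on the formulation, such that every scene with a pose outside this set has a constant $M$ with
$$\limsup_{\sigma\to0}\mathrm{Rec}(\sigma,\delta)\le\tfrac12+M\sqrt\delta\qquad\text{for all }0\le\delta\le1 .$$

For the constructions, define
$$\Omega(X)=\begin{pmatrix}\frac12\|X\|^2I-XX^T&\mathrm{cof}\,X\\ (\mathrm{cof}\,X)^T&\frac12\|X\|^2I-X^TX\end{pmatrix}.$$
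On $\mathbb E$ we have $\Omega(E)=ww^T$ with $w=(t,q)$. Each $P\in\mathbb R^{k\times6}$ therefore gives a formulation
$$\|e\|^2=2,\qquad yy^T=P\,\Omega(E)\,P^T, \tag{1}$$
with lift $y=Pw$. We call it the formulation with variables $y=Pw$. For $y=t$, its constraints span the same space as the seven constraints of [1], [3].

**Theorem 3.2 (Sharpness):** The formulation with variables $y=t+\varepsilon q$ has twelve variables and seven constraints. It is minimal for all sufficiently small $\varepsilon\ne0$. For every scene with $\mathrm{tr}\,\bar E\ne0$,
$$\liminf_{\varepsilon\to0,\ \varepsilon\neq0}\ \liminf_{\sigma\to0}\ \mathrm{Rec}(\sigma,0)\ge\tfrac12 .$$
In the same iterated limit, the probability that at least one of the formulations $t\pm\varepsilon q$ has zero gap tends to one.

**Theorem 3.3 (Thirteen Variables):** Fix a unit vector $v$, and take the formulation with variables $y=(t,v^Tq)$. If $E$ is a critical point with $q\ne\pm v$ and
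$$\frac{f(E)}2+\frac{4\|n\|}{\|v\times q\|^2}<\mu_2, \tag{2}$$
then $d^\star=f^\star=f(E)$, and $\pm E$ are the only minimizers. In particular, $\mathrm{Rec}(\sigma,0)\to1$ for every scene with $\bar q\ne\pm v$.

Theorems 3.1 and 3.3 together give the exact size.

**Corollary 3.3.1:** Consider the formulations for which, at almost every pose, every scene has $\mathrm{Rec}(\sigma,0)\to1$. The least number of variables among them is thirteen, and none of them is minimal.

Section IV proves Theorems 3.2 and 3.3. Sections V and VI prove Theorem 3.1.

## IV. The Two Constructions

For $z=(a,b)\in\mathbb R^3\times\mathbb R^3$, let $\Omega_z$ be the symmetric operator of the quadratic form $X\mapsto z^T\Omega(X)z$:
$$\Omega_zX=\tfrac12\|z\|^2X-aa^TX-Xbb^T+[a]_\times X[b]_\times^T .$$
The largest singular value of $\mathrm{cof}\,X$ is at most $\frac12\|X\|^2$. Hence
$$\mu_{\max}(\Omega_z)\le\tfrac12(\|a\|+\|b\|)^2\le\|z\|^2. \tag{3}$$

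Write $U^Ta=(a',a_3)$ and $V^Tb=(b',b_3)$ with $a',b'\in\mathbb R^2$. Direct multiplication gives
$$U^T(\Omega_zE)V=\begin{pmatrix}\frac12\big(\|a'\|^2+\|b'\|^2+(a_3+b_3)^2\big)I-a'a'^T-b'b'^T&-(a_3+b_3)b'\\-(a_3+b_3)a'^T&a'^Tb'\end{pmatrix}.$$
Regard $a',b'$ as complex numbers $\alpha,\beta$. If $z^Tw=a_3+b_3=0$, then $\Omega_ze$ lies in $\mathcal N_E$ and has coordinates
$$(\zeta,\eta)=\big(-\tfrac12(\alpha^2+\beta^2),\ \mathrm{Re}(\alpha\bar\beta)\big),\qquad \mathrm{Re}(\alpha\bar\beta)=a^TEb. \tag{4}$$

For a symmetric $k\times k$ matrix $\Lambda$, let $\Omega_\Lambda$ be the operator of $X\mapsto\langle\Lambda,P\Omega(X)P^T\rangle$. The Hessians of (1) with dual value $d$ are
$$H=\big(Q-\tfrac d2I-\Omega_\Lambda\big)\oplus\Lambda .$$

**Lemma 4.1:** Let $E$ be critical. Suppose that $\Lambda\succeq0$, $\Omega_\Lambda e=n$, and $\frac12f(E)+\mu_{\max}(\Omega_\Lambda)<\mu_2$. Then $d^\star=f^\star=f(E)$, and $\pm E$ are the only minimizers.

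*Proof:* Take $d=f(E)$. The first block of $H$ annihilates $e$. It is positive definite on the span of the top eight eigenvectors of $Q$. So it is positive semidefinite with kernel $\mathbb Re$. Finally, $f(E')-d=x'^THx'$ for the lift $x'$ of any $E'\in\mathbb E$. ∎

*Proof of Theorem 3.3:* Rotate $U$ and $V$ by a common angle about their third axes so that $V^Tv=(\sin\theta,0,\cos\theta)$, with $\sin\theta=\|v\times q\|$. For $\alpha\in\mathbb C$ and $\beta\in\mathbb R$, put
$$z(\alpha,\beta)=\big(U(\mathrm{Re}\,\alpha,\ \mathrm{Im}\,\alpha,\ -\beta\cot\theta)^T,\ \ \beta v/\sin\theta\big).$$
This vector lies in the row space of $P$ and is orthogonal to $w$.

Let $n$ have coordinates $(\zeta,\eta)$, and choose
$$z_1=z\big(\mathrm{sgn}(\eta)\sqrt{|\eta|},\sqrt{|\eta|}\big),\qquad z_2=z(\alpha,0)\ \text{ with }\ \alpha^2=-2(\zeta+|\eta|).$$
By (4), $\Omega_{z_1}e$ and $\Omega_{z_2}e$ have coordinates $(-|\eta|,\eta)$ and $(\zeta+|\eta|,0)$. Their sum is $n$. Also $\|z_1\|^2=2|\eta|/\sin^2\theta$, so (3) gives
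$$\mu_{\max}(\Omega_{z_1}+\Omega_{z_2})\le\frac{2|\eta|}{\sin^2\theta}+|\zeta|+|\eta|\le\frac{4\|n\|}{\sin^2\theta}.$$
Apply Lemma 4.1 to the matrix $\Lambda$ with $P^T\Lambda P=z_1z_1^T+z_2z_2^T$. The claim about the recall follows from Lemma 2.1, because the left side of (2) tends to zero and $\mu_2$ has a positive limit. ∎

*Remark 2:* With the fourteen variables given by $y=(t,q_1,q_2)$, the same proof can always use a vector $v\perp q$. That formulation has limiting recall one at every pose.

*Proof of Theorem 3.2:* Let $|\varepsilon|<1$, so that $y\ne0$. Identify $\{\Lambda:\Lambda y=0\}$ with the symmetric $2\times2$ matrices, using an orthonormal basis of $y^\perp$ that depends continuously on $\varepsilon$. By (4) with $z=(a,\varepsilon a)$, the map $T_\varepsilon\Lambda=\Omega_\Lambda e$ has the form
$$T_\varepsilon\Lambda=\big(\zeta_\varepsilon(\Lambda),\ \varepsilon\langle E,\Lambda\rangle\big).$$
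Put $\tilde T_\varepsilon\Lambda=(\zeta_\varepsilon(\Lambda),\langle E,\Lambda\rangle)$.

At $\varepsilon=0$ we have $\zeta_0(aa^T)=-\alpha^2/2$. So $\zeta_0$ is onto $\mathbb C$, and its kernel is spanned by $I-tt^T$. Moreover $\langle E,I-tt^T\rangle=\mathrm{tr}\,E$. If $\mathrm{tr}\,E\ne0$, it follows that $\tilde T_0$ is invertible, that $T_\varepsilon$ is invertible for small $\varepsilon\ne0$, and that
$$\varepsilon\,T_\varepsilon^{-1}(\zeta,\eta)=\tilde T_\varepsilon^{-1}(\varepsilon\zeta,\eta)\longrightarrow\frac{\eta}{\mathrm{tr}\,E}\,I_2\qquad(\varepsilon\to0). \tag{5}$$

A dependence among the seven gradients means that $\Lambda y=0$ and $\Omega_\Lambda e=\lambda_0e$. Since $\Omega_\Lambda e\perp e$, this gives $\lambda_0=0$ and $T_\varepsilon\Lambda=0$. For small $\varepsilon\ne0$ the gradients are therefore independent at one pose. By analyticity on $\mathrm{SO}(3)\times\mathcal S^2$, they are independent at almost every pose. So the formulation is minimal.

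Now fix $\xi$, and suppose that $T_\varepsilon^{-1}\mathcal L\xi\succ0$ at $\bar E$. For small $\sigma$, the matrix $\Lambda=T_\varepsilon^{-1}n$ at the minimizer is positive semidefinite and of size $O(\sigma)$. Lemma 4.1 then gives zero gap.

By (5), the supposition holds for small $|\varepsilon|$ whenever $\varepsilon\,\eta(\mathcal L\xi)\,\mathrm{tr}\,\bar E>0$. The variable $\eta(\mathcal L\xi)$ is a nondegenerate centered Gaussian. So this event has probability $1/2$, and the two signs of $\varepsilon$ give complementary events up to a null set. Fatou's lemma, applied to each limit in turn, proves both claims. ∎

*Remark 3:* At $\varepsilon=0$ the limiting recall is zero for every scene. Let
$$X_\varphi=U\,\mathrm{diag}(\cos\varphi,\cos\varphi,\sqrt2\sin\varphi)V^T,\qquad|\varphi|\le\pi/4 .$$
Dual feasibility gives $f(X_\varphi)-d\ge\langle\Lambda,I-X_\varphi X_\varphi^T\rangle\ge0$. At the minimizer, the derivative of $f(X_\varphi)$ at $\varphi=0$ is $2\sqrt2\,\eta$. Hence $d^\star<f^\star$ whenever $\eta\ne0$, and Lemma 2.1 applies. The same conclusion holds for the six weaker relaxations of [1]. In particular, the local stability stated in [3, Sec. 5] does not hold in the sense of an exactly zero gap.

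## V. Certifiable Residuals Lie Near a Half-Space

Fix any formulation. By semialgebraic choice [12], we can select a lift $y(e)$ as a semialgebraic function on $\mathbb E$. In the minimal case we select one with independent gradients wherever possible. Outside a closed set of dimension at most four, this function is analytic and algebraic.

We treat separately each connected component $\mathcal U$ of the complement. We extend $y$ to the cone over $\mathcal U$ by $y(\tau e)=\tau y(e)$ for $\tau>0$. *Generic* means outside a nowhere dense semialgebraic subset of $\mathcal U$.

A **relation** is a real quadratic form $g(e,Y)$ such that $g(e,y(e))=0$ on $\mathcal U$. A space $\mathcal G$ of relations **proves the bound** $d$ if, for some $g\in\mathcal G$,
$$e^TQe-\tfrac d2\|e\|^2+g(e,Y)\ge0\qquad\text{for all }(e,Y)\in\mathbb R^{9+k}. \tag{6}$$
The span of the relations $x^TA_ix-\frac{c_i}2\|e\|^2$ proves every bound $d<d^\star$.

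We will often use the following fact.

**(F)** *No nonzero quadratic form in $e$ vanishes on $\mathcal U$.*

By analyticity, such a form would vanish on all of $\mathbb E$. On each space $\{U\,\mathrm{diag}(s_1,s_2,s_3)V^T\}$ it would then vanish at $(1,\pm1,0)$ and at its permutations, and hence identically. By the SVD, these spaces cover $\mathbb R^9$.

At the lift $x=(e,y(e))$, define
$$\mathcal G_0(E)=\{g\in\mathcal G:\nabla_Yg(x)=0\},\qquad J_E:\mathcal G_0(E)\to\mathcal N_E,\quad J_Eg=\tfrac12\nabla_eg(x).$$
Differentiating $g(e,y(e))=0$ along the cone shows that $J_E$ does take values in $\mathcal N_E$.

**Lemma 5.1 (Half-Space):** Assume one of the following:

- (i) for generic $E$, the map $g\mapsto\nabla g(x)$ is injective on $\mathcal G$;
- (ii) for generic $E$, the map $J_E$ is not onto, and the coordinates of $x$ are linearly independent functions on $\mathcal U$.

Then a generic $\bar E$ has a neighborhood, a continuous unit vector field $\nu(E)\in\mathcal N_E$ on it, and a constant $M$ with the following property. If $0\preceq Q\preceq I$, if $E$ is a critical point in the neighborhood, and if $\mathcal G$ proves $f(E)-\gamma$ with $0<\gamma\le1$, then
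$$\langle\nu(E),n\rangle\ge-M\sqrt\gamma .$$

*Proof:* Work in a compact neighborhood on which $g\mapsto\nabla g(x)$ and $g\mapsto\nabla_Yg(x)$ have constant rank. Let $G$ be the matrix of $g$ in (6), and let $H\succeq0$ be the matrix of the whole left side. Then
$$x^THx=\gamma,\qquad Hx=\big(n+\tfrac\gamma2e,\ 0\big)+Gx,\qquad\|Hx\|^2\le\|H\|\gamma .$$

First, $H$ is bounded. In case (i),
$$\|G\|\le M\|Gx\|\le M(1+\|H\|^{1/2}),\qquad \|H\|\le M+\|G\| .$$
In case (ii), the lifts $x'$ span $\mathbb R^{9+k}$, and each satisfies $x'^THx'\le3$.

Let $\tau$ be the trace of the $Y$-block of $G$, which is also the $Y$-block of $H$. The Cauchy–Schwarz inequality for $H$ gives $\|(Gx)_Y\|^2\le\tau\gamma$. Therefore $G=G_0+G_1$ with $G_0\in\mathcal G_0(E)$ and $\|G_1\|\le M\sqrt{\tau\gamma}$. The vector $n_0=-J_EG_0$ satisfies
$$\|n-n_0\|\le M\sqrt\gamma. \tag{7}$$
If $J_E$ is not onto, choose $\nu(E)$ orthogonal to its image, and (7) finishes the proof.

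Otherwise (i) holds and $J_E$ is bijective. The trace of the $Y$-block of $G_0$ then equals $\langle\psi(E),n_0\rangle$ for an analytic semialgebraic field $\psi(E)\in\mathcal N_E$. Near a generic point, $\psi$ is either nowhere zero or identically zero. Take $\nu=\psi/\|\psi\|$ in the first case, and any continuous unit field in the second. For some constant $M_1$,
$$\langle\psi,n_0\rangle\ge\tau-M_1\sqrt{\tau\gamma}.$$

If $\tau>M_1^2\gamma$, the right side is positive. Then $\langle\nu,n_0\rangle>0$, and (7) gives the claim.

If $\tau\le M_1^2\gamma$, then $H\succeq0$ implies that every entry of $H$ in a $Y$-row is $O(\sqrt\gamma)$. These are also entries of $G$, and by (F) they determine $G$ linearly. Hence $\|G\|$ and $\|n\|$ are $O(\sqrt\gamma)$, and the claim holds again. ∎

The twelve-variable case needs one more result, which we prove in Section VI.

**Proposition 5.2:** Let $k=3$ and let $\mathcal G$ be the space of all relations. Assume that the twelve coordinates of $x$ are linearly independent on $\mathcal U$, and that some relation has a positive definite $Y$-block. Then at least one of the following holds:

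- (a) $\dim\mathcal G_0(E)\le3$ for generic $E$;
- (b) $J_E$ is not onto for generic $E$;
- (c) after subtracting a linear function of $e$ from $y$, the space $\mathcal G$ is invariant under $Y\mapsto-Y$.

*Proof of Theorem 3.1:* We first obtain a space that satisfies Lemma 5.1 and proves every $d<d^\star$.

For a minimal formulation, take the span of the forms $x^TA_ix-\frac{c_i}2\|e\|^2$. It lies in the span of the forms $x^TA_ix$, because that span contains $\|e\|^2$. So (i) holds.

For $k\le3$, take all relations. None of the following operations loses a proved bound.

1. If a combination of the $y_j$ is linear in $e$, eliminate one variable by substitution.
2. If no relation has a positive definite $Y$-block, the positive semidefinite $Y$-blocks have a common kernel vector. A nonnegative form (6) cannot depend on that direction, so delete the corresponding variable.
3. Once neither operation applies, append variables $\sqrt{\|e\|^2+\alpha e_1^2}$ until $k=3$. For distinct $\alpha>0$ these functions are linearly independent, since they have distinct branch points. So we can keep the coordinates independent, and there is still a relation with a positive definite $Y$-block.

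Now Proposition 5.2 applies. Case (b) is (ii). In case (a), $J_E$ is either not onto, which is (ii), or bijective, which gives (i).

In case (c), average (6) over $Y\mapsto\pm Y$. The relations $Y^TCY+\kappa(e)$ then prove the same bounds, so we replace $\mathcal G$ by this subspace. By (F), such a relation is determined by $C$. It lies in $\mathcal G_0(E)$ exactly when $Cy=0$. Since $y\ne0$ generically, $\dim\mathcal G_0(E)\le3$, and we conclude as in (a).

Finally, take a scene with generic pose, and fix $\xi$. If $\sigma$ is small and $d^\star\ge(1-\delta)f^\star$, let $\gamma$ decrease to $\delta f^\star$ in Lemma 5.1. This gives $\langle\nu(E),n\rangle\ge-M\sqrt{\delta f^\star}$ at the minimizer. By Lemma 2.1 and the reverse Fatou lemma,
$$\limsup_{\sigma\to0}\mathrm{Rec}(\sigma,\delta)\le\Pr\big[\langle\mathcal L^T\nu(\bar E),\xi\rangle\ge-M\sqrt\delta\,\|\xi\|\big].$$
The vector $\mathcal L^T\nu(\bar E)$ is nonzero, and $\xi/\|\xi\|$ is uniform on the sphere. So the right side is at most $\frac12+M\sqrt\delta$, with a new constant $M$. ∎

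## VI. Relations Among Three Auxiliary Variables

This section proves Proposition 5.2.

### A. The Ring of the Essential Variety

Let $\mathcal A$ be the ring of complex polynomials in $e$ restricted to the cone $\mathbb R\mathbb E$, and let $K$ be its fraction field. By [9, Prop. 2.6], a real linear isomorphism identifies this cone with the traceless symmetric $4\times4$ matrices of rank at most two. These are the matrices $pr^T+rp^T$ with $p,r\in\mathbb R^4$ and $p^Tr=0$. Thus $\mathcal A$ is the subring of
$$\mathcal B=\mathbb C[p,r]/(p^Tr)$$
generated by the symmetric bilinear forms.

The ring $\mathcal B$ is bigraded, and its units are the constants. It has unique factorization, because this holds for every nondegenerate complex quadric in at least five variables (the Klein–Nagata theorem [13, Ex. II.6.5]).

The degree-$j$ part of $\mathcal A$ consists of *all* elements of bidegree $(j,j)$ that are symmetric under $p\leftrightarrow r$. Indeed, these are spanned by the elements $h_1^j+h_2^j$ with $h_1=(a^Tp)(b^Tr)$ and $h_2=(a^Tr)(b^Tp)$. Each of these is a polynomial in $h_1+h_2$ and $h_1h_2$, which lie in $\mathcal A$. Consequently $\mathcal B\cap K=\mathcal A$, and $\mathcal A$ is normal. So an element of $K$ with no pole at any height-one prime lies in $\mathcal A$.

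**Lemma 6.1:** Every nonzero linear form $\ell(e)$ generates a prime ideal of $\mathcal A$. Hence a height-one prime contains at most one linear form up to scale. Also, if $h\in K$ and $\ell h,\ell'h\in\mathcal A$ for independent linear forms $\ell,\ell'$, then $h\in\mathcal A$.

*Proof:* In $\mathcal B$, the form $\ell$ is either irreducible or, by symmetry and unique factorization, of the form $(a^Tp)(a^Tr)$. In both cases, an element of $\mathcal A$ that is divisible by one prime factor of $\ell$ is divisible by $\ell$, and the quotient lies in $\mathcal A$. So $\ell\mathcal A$ is the contraction of a prime ideal. The other claims follow. ∎

The functions $y_j$ generate a finite extension $K'$ of $K$. By homogeneity and the independence of the coordinates, we have:

**(N)** *No nonzero complex linear combination of $y_1,y_2,y_3$ lies in $\mathcal A$.*

Write each relation as
$$g=C_g(Y)+\phi_g(e)^TY+\kappa_g(e).$$
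After a linear change of $Y$, some relation $g_+$ has $C_{g_+}=Y^TY$. Put
$$\mathcal C=\{C_g:g\in\mathcal G\},\qquad\mathcal G_1=\{g\in\mathcal G:C_g=0\},\qquad\rho=\dim\mathcal G_1 .$$
A real basis of $\mathcal G_1$ gives a system $\Phi y=-\kappa$, where $\Phi$ is a $\rho\times3$ matrix of linear forms. By (F), the rows of $\Phi$ are independent over $\mathbb C$. Let $s$ be the rank of $\Phi$ over $K$.

### B. Relations That Are Linear in the Auxiliary Variables

**Lemma 6.2:** If $g,g'\in\mathcal G_1\otimes\mathbb C$ are independent, then $\phi_g$ and $\phi_{g'}$ are independent over $K$. Moreover, $\rho\le s+2$.

*Proof:* Suppose that $\phi_g\times\phi_{g'}=0$ in $\mathcal A^3$. By (F), this is a polynomial identity. Since the two vectors are independent over $\mathbb C$, unique factorization gives $\phi_g=\ell a$ and $\phi_{g'}=\ell'a$, with $a$ constant and $\ell,\ell'$ independent. Lemma 6.1 then gives $a^Ty\in\mathcal A$, contrary to (N). This proves the first claim. It also shows that $\rho=s$ when $s\le1$.

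For $s\ge2$, consider the Plücker vector of the column space of $\Phi$ in $K^\rho$. We first prove:

$(*)$ *If this vector can be represented by linear forms in $e$, then $\rho\le s+1$.*

The Plücker relations are quadratic, so by (F) they hold identically. The values of the vector therefore fill a linear space of decomposable $s$-vectors. Any two of the corresponding $s$-planes meet in dimension at least $s-1$. So either all of them lie in one $(s+1)$-dimensional subspace of $\mathbb C^\rho$, or all contain one $(s-1)$-dimensional subspace. In the first case $\rho\le s+1$, because the rows of $\Phi$ are independent over $\mathbb C$. In the second case, the annihilator of the common subspace is a space of relations of dimension $\rho-s+1$ and of rank at most one over $K$. The first claim gives $\rho\le s$. This proves $(*)$.

*Case $s=2$.* Represent the Plücker vector by $\pi$, with entries in $\mathcal B$ that have no common factor. It is unique up to a constant. So it is symmetric or antisymmetric, of some bidegree $(j,j)$. The wedge of any two columns of $\Phi$ is a $\mathcal B$-multiple of $\pi$, so $j\le2$.

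- If $j=0$, or if $j=1$ and $\pi$ is symmetric, then $(*)$ applies.
- If $j=1$ and $\pi$ is antisymmetric, then $\pi$ is a linear map from $\Lambda^2(\mathcal G_1\otimes\mathbb C)$ to the six-dimensional space of antisymmetric bilinear forms. By the first claim, it has no nontrivial zero on the cone of decomposable vectors. That cone has dimension $2\rho-3$. Hence $2\rho-3\le6$, and $\rho\le4$.
- If $j=2$, all wedges of columns are constant multiples of $\pi$, so $\Phi$ has a constant kernel vector. Change coordinates so that the third column vanishes. Cramer's rule shows that $y_1\in K$ and that $y_1\pi$ has entries in $\mathcal B$. Hence $y_1\in\mathcal B\cap K=\mathcal A$, contrary to (N).

*Case $s=3$.* Now $y\in K^3$. Write $y=F/\Delta$ in lowest terms over $\mathcal B$. The denominator is unique up to a constant. So it is symmetric or antisymmetric, of some bidegree $(j,j)$, and we may take $\Delta$ and $F$ real. By Cramer's rule, $\Delta$ divides every $3\times3$ minor of $\Phi$. Together with (N), this gives $1\le j\le3$.

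The relation $g_+$ shows that $\Delta$ divides $F^TF$. So every real zero of $\Delta$ is a common zero of $\Delta$ and $F$, and these common zeros have codimension at least two. They cannot disconnect the connected manifold $\{p,r\in\mathbb R^4\setminus\{0\}:p^Tr=0\}$. Hence $\Delta$ does not change sign on it.

It follows that $\Delta$ is symmetric and that $j$ is even, so $j=2$. The minors divided by $\Delta$ are therefore linear forms in $e$, and $(*)$ applies. ∎

### C. Proof of Proposition 5.2

Let $\mathcal G_0\subset\mathcal G\otimes K'$ be the kernel of $g\mapsto\nabla_Yg(e,y)$. Its dimension is the generic dimension of $\mathcal G_0(E)$. Assume that (a) fails. Since $\mathcal G_0\cap(\mathcal G_1\otimes K')$ has dimension $\rho-s$,
$$4\le\dim\mathcal G_0\le\dim\mathcal C+\rho-s. \tag{8}$$
By Lemma 6.2, $\dim\mathcal C\ge2$. The system of conics $\mathcal C$ contains the irreducible conic $Y^TY$. So it has finitely many base points, all with constant complex coordinates, and none of them is real.

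**Step 1: if $y$ is not integral over $\mathcal A$, then $\mathcal C$ has a base point and $\rho=s$.**

Some $y_j$ has a pole at a height-one prime of the integral closure of $\mathcal A$ in $K'$. This prime lies over a height-one prime $\mathfrak p$ of $\mathcal A$. Divide $y$ by a coordinate of highest pole order, and let $b$ be the residue of the quotient.

The leading terms of the relations show that $b$ is a base point, and that $\phi_g^Tb\in\mathfrak p$ for all $g\in\mathcal G_1$. By Lemma 6.1 and complex conjugation, there are a linear form $\ell\ne0$ and a linear functional $u$ on $\mathcal G_1$ such that
$$\phi_g^Tb=u(g)\,\ell,\qquad\phi_g^T\bar b=\bar u(g)\,\bar\ell. \tag{9}$$

On the common kernel of $u$ and $\bar u$ in $\mathcal G_1\otimes\mathbb C$, the vector $\phi_g$ is parallel to $b\times\bar b$. By Lemma 6.2, this kernel has dimension at most one. By (9), any $K$-linear dependence among the rows of $\Phi$ lies in the $K$-span of this kernel, so it is trivial. Hence $\rho=s$.

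**Step 2: if $\rho=s$, then $\mathcal C$ has no base point.**

Suppose that it has one. By (8), $\mathcal C$ is the full four-dimensional system of conics through two points $b,\bar b$. Also, $g\mapsto C_g$ maps $\mathcal G_0$ onto $\mathcal C\otimes K'$.

Applying this to $Y^TY$ gives $2y+\phi_{g_+}=\Phi^T\alpha$ for some $\alpha\in K'^\rho$. Multiplying by $\Phi$ gives $\Phi\Phi^T\alpha\in K^\rho$. The matrix $\Phi$ is real and has full row rank, so $\Phi\Phi^T$ is invertible. Hence $y\in K^3$. By (N), $y$ is not integral, and (9) holds.

Let $a$ be a real nonzero multiple of $i\,b\times\bar b$. Suppose that $u$ and $\bar u$ had a nonzero common kernel. It would contain a real relation $\ell'\,a^TY+\kappa'$, and by (N) the function $a^Ty$ would have a pole at the prime $\ell'\mathcal A$. Both this prime and $y$ are fixed by conjugation. The argument of Step 1 at this prime would then produce a real base point, which is impossible. So $(u,\bar u)$ is injective on $\mathcal G_1\otimes\mathbb C$.

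Choose $g\in\mathcal G$ with $C_g=(a^TY)^2$, and let $g_i$ be the basis of $\mathcal G_1$. The element of $\mathcal G_0$ with this quadratic part vanishes at $y$ together with its gradient. So
$$(a^TY-a^Ty)^2=g+\sum_i\alpha_ig_i,\qquad\alpha_i\in K.$$
Evaluate the terms linear in $Y$ at $b$ and at $\bar b$. By (9) and the injectivity of $(u,\bar u)$, every $\alpha_i$ lies in $\ell^{-1}\mathcal A+\bar\ell^{-1}\mathcal A$.

The constant terms give $(a^Ty)^2=\kappa_g+\sum_i\alpha_i\kappa_{g_i}$, which has at most simple poles by Lemma 6.1. So $a^Ty$ has no poles, contrary to (N).

**Step 3: reduction to degree at least three.**

By Steps 1 and 2, $y$ is integral. By (N) and normality, $D=[K':K]\ge2$. The traces of the $y_j$ lie in $\mathcal A$. They are real linear forms, because conjugation and positive scaling act on $K'$ and preserve $K$. Subtracting a linear function of $e$, we may assume that these traces vanish.

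If $D=2$, the Galois conjugate of $y$ is $-y$, and (c) holds.

Assume that $D\ge3$. Taking traces in $\Phi y=-\kappa$ gives $\kappa=0$ and $\Phi y=0$. If $s\ge2$, then $y$ is a multiple of a vector in $K^3$, and $g_+$ gives a quadratic equation over $K$ for the factor. Its leading coefficient is nonzero because $y^Ty\ne0$. This contradicts $D\ge3$. So $s\le1$, and $\rho=s$ by Lemma 6.2. By Step 2, $\mathcal C$ has no base point.

**Step 4: the degree is three.**

Let $\bar K$ be an algebraic closure of $K'$, and let $y=y^{(1)},\dots,y^{(D)}\in\bar K^3$ be the conjugates of $y$. Since $\rho=s$, the space $\mathcal G\otimes\bar K$ embeds in $\bar K[Y]$. Its image $\bar{\mathcal G}$ is Galois invariant and vanishes at every conjugate. No three conjugates are collinear, because the direction of their line would be a base point.

The elements of $\mathcal G_0$ have the form $C(Y-y)$, where the conic $C$ passes through the $D-1$ distinct points $[y^{(i)}-y]$. The conics through three distinct points form a space of dimension three. Hence $D=3$ and $\dim\mathcal G_0=4$. Moreover, $\bar{\mathcal G}$ contains every polynomial $C(Y-y)$ that vanishes at the three conjugates. By Galois invariance, the same holds with $y^{(i)}$ in place of $y$.

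The three conjugates sum to zero, so their plane has an equation $m^TY=0$. The space $\bar{\mathcal G}$ contains all the products $(Y_j-y^{(i)}_j)\,m^TY$. Taking differences, it contains $m^TY$. So $\rho=1$, and we may take $m$ to be the vector of linear forms of a relation $g_0=m^TY$.

The quadratic parts of $\bar{\mathcal G}$ include the three forms $Y_j\,m^TY$. Modulo $m^TY$, they also include the pairwise products of three pairwise independent linear forms, one for each side of the triangle of conjugates. These three products are independent. Hence $\dim\mathcal C=6$.

**Step 5: case (b) holds.**

Since $\dim\mathcal C=6$, there are relations
$$g_{ij}=g_{ji}=Y_iY_j-\beta_{ij}^TY-\kappa_{ij}.$$

Let $h$ be any vector of quadratic forms in $e$ with $h^Ty\in K$. Then $h^TY$ is constant on the three conjugates, so $h=\lambda m$ with $\lambda\in K$. By (N), $m$ has two independent entries. By Lemma 6.1, $\lambda$ is a linear form, and by (F), $h=\lambda m$ is a polynomial identity.

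Apply this observation first to $y_i\,m^Ty=0$. It gives polynomial identities
$$\sum_jm_j\beta_{ij}=\lambda_im. \tag{10}$$
Apply it next to $(y_iy_j)y_l=(y_iy_l)y_j$. Writing $\mathbf 1_l$ for the standard basis vectors, we find that
$$\sum_o(\beta_{ij})_o\,\beta_{ol}+\kappa_{ij}\mathbf 1_l-\sum_o(\beta_{il})_o\,\beta_{oj}-\kappa_{il}\mathbf 1_j$$
is a polynomial multiple of $m$.

Multiply this by $m_j$ and sum over $j$. By (10), the first, third and fourth terms become multiples of $m$. So $\big(\sum_jm_j\kappa_{ij}\big)\mathbf 1_l$ is a polynomial multiple of $m$. Since $m$ has two nonzero entries, $\sum_jm_j\kappa_{ij}$ vanishes identically. Together with (10), this gives the polynomial identities
$$\sum_jm_j(e)\,g_{ij}=(Y_i-\lambda_i(e))\,g_0,\qquad i=1,2,3.$$

Differentiate them at the lift $x$ of a generic $E$, where all relations vanish. With the coefficients frozen at that point, the three relations
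$$\sum_jm_j(e)\,g_{ij}-(y_i-\lambda_i(e))\,g_0$$
have zero gradient at $x$. They are independent, because their quadratic parts are $Y_i\,m(e)^TY$. So $J_E$ has a kernel of dimension at least three in the four-dimensional space $\mathcal G_0(E)$. It is not onto, and (b) holds. ∎

This completes the proof of Theorem 3.1.

## VII. Conclusion

We have determined how much a change of representation can improve the certifiers of [1] at low noise, for nondegenerate scenes and almost every pose. Replacing $t$ by $t+\varepsilon q$ keeps twelve variables and unique multipliers, and it raises the exact recall from zero to nearly one half. No fixed formulation with twelve variables, and no fixed minimal formulation, exceeds one half. A thirteenth variable with redundant constraints raises the recall to one and gives the explicit test (2).

The bound concerns a single formulation and the limit $\sigma\to0$. By Theorem 3.2, it does not extend to the better of two formulations. We have not studied the noise levels at which the limits are approached in practice. It also remains open whether one fixed formulation with thirteen variables can have limiting recall one at *every* pose, as the fourteen-variable formulation of Remark 2 does.
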